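\documentclass[orivec]{llncs}
\usepackage{amsmath,amssymb}

\def\bA{\mathbf{A}} \def\bC{\mathbf{C}} \def\bD{\mathbf{D}} \def\bG{\mathbf{G}}
\def\bH{\mathbf{H}} \def\bI{\mathbf{I}} \def\bJ{\mathbf{J}} \def\bK{\mathbf{K}}
\def\bM{\mathbf{M}} \def\bQ{\mathbf{Q}} \def\bS{\mathbf{S}} \def\bT{\mathbf{T}}
\def\bU{\mathbf{U}} \def\bW{\mathbf{W}} \def\bX{\mathbf{X}} \def\bY{\mathbf{Y}}
\def\bZ{\mathbf{Z}}
\def\ba{\mathbf{a}} \def\bk{\mathbf{k}} \def\bm{\mathbf{m}} \def\bn{\mathbf{n}}
\def\bo{\mathbf{o}} \def\bs{\mathbf{s}} \def\bt{\mathbf{t}} \def\bu{\mathbf{u}}
\def\bv{\mathbf{v}} \def\bw{\mathbf{w}} \def\bx{\mathbf{x}} \def\by{\mathbf{y}}
\def\bz{\mathbf{z}} \def\one{\mathbf{1}}
\def\bmu{\boldsymbol{\mu}} \def\bnu{\boldsymbol{\nu}} \def\bth{\boldsymbol{\theta}}
\def\bSig{\boldsymbol{\Sigma}} \def\bGam{\boldsymbol{\Gamma}}
\def\bDel{\boldsymbol{\Delta}} \def\bOm{\boldsymbol{\Omega}}
\def\Eb{\mathbb{E}} \def\Rb{\mathbb{R}} \def\EE{\widehat{\mathbb{E}}}
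\def\Kc{\mathcal{K}} \def\Mc{\mathcal{M}} \def\Nc{\mathcal{N}}
\def\Rc{\mathcal{R}} \def\Tc{\mathcal{T}}
\def\TR{\mathsf{T}} \def\cov{\mathrm{Cov}} \def\diag{\mathrm{diag}}
\def\tr{\mathrm{tr}\,} \def\sign{\mathrm{sign}}

\title{How Much Can Consistent Data Preprocessing Improve the FastICA Algorithms?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We prove a local asymptotic minimax lower bound on the off-diagonal error of
deflationary and symmetric FastICA that holds for every consistent way of
centering and whitening the data. The number $d$ of sources and the smooth odd
nonlinearity are fixed. The sources have finite Fisher information and eighth
moments and satisfy the usual non-degeneracy condition. For the three standard
nonlinearities, when they are not matched to a source score, a data-driven rule
with a local initialization attains the bound. In this setting the sample mean
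is never the best centering, and for $d=2$ preprocessing alone brings FastICA
to the Cram\'er--Rao bound. For identically distributed sources under which the
nonlinearity has non-zero mean, the best centering removes exactly the fraction
$2/d$ of the excess error.
\end{abstract}

\begin{keywords}
Independent component analysis, FastICA, data centering, data whitening,
minimax lower bound, Cram\'er--Rao bound.
\end{keywords}

\section{Introduction}

Vectors and matrices are set in boldface, $\|\cdot\|$ is the Euclidean or
spectral norm, and $\EE$ is the average over the $N$ observations. We write
$\one$ for a vector of ones and $\bo=(1,-1)^\TR$. The letter $e$ stands for a
pair $(i,j)$ with $1\le i<j\le d$, and $\bA_e=(A_{ij},A_{ji})^\TR$ for a
$d\times d$ matrix $\bA$. The dimension $d\ge2$ stays fixed as $N\to\infty$.

\subsection{ICA Data Model}
We observe $N$ independent copies $\by(1),\ldots,\by(N)$ of
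\[
\by=\bmu+\bH\bs ,
\]
where $\bH\in\Rb^{d\times d}$ is invertible and the sources $s_1,\ldots,s_d$
are independent, with mean zero and variance one. For a nonlinearity $g$, put
\begin{gather*}
\eta_i=\Eb[g(s_i)],\quad \beta_i=\Eb[g(s_i)^2],\quad
\gamma_i=\Eb[g(s_i)s_i],\quad \delta_i=\Eb[g'(s_i)],\\
\alpha_i=\delta_i-\gamma_i,\quad \sigma_i=\sign(\alpha_i),\quad
r_i=\beta_i-\gamma_i^2-\eta_i^2,\quad h_i(a,m)=\Eb[g(as_i+m)].
\end{gather*}
We use the following conditions, for all $i$.
\begin{enumerate}
\item[(A1)] $\Eb[s_i^8]<\infty$, and $s_i$ has an absolutely continuous density
$f_i$ whose score $\psi_i=-f_i'/f_i$ satisfies
$\kappa_i=\Eb[\psi_i(s_i)^2]<\infty$.
\item[(A2)] $g$ is odd and $C^2$, $|g''(u)|\le c(1+|u|)$ for some $c$, and
$\alpha_i\ne0$.
\item[(A3)] $h_i$ is real analytic near $(1,0)$, and $g(s_i)$ is not a linear
combination of $1$, $s_i$ and $\psi_i(s_i)$.
\end{enumerate}
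Conditions (A1) and (A2) are in force throughout. They exclude Gaussian
sources, so $\kappa_i>1$. Condition (A3) is not needed for the lower bound. Its
first half is automatic for the \emph{standard nonlinearities} $u^3$, $\tanh u$
and $u\exp(-u^2/2)$, see Section~\ref{sec:cor}. Its second half says that $g$
is not already matched to a source.

\subsection{Data Preprocessing}
FastICA is applied to the standardized signal
\[
\bx(t)=\bC_N^{-1/2}(\by(t)-\bmu_N).
\]
Let $\bar\by$ and $\widehat\bC$ be the sample mean and covariance. Wei
\cite{Wei} compares four scenarios. The whitening is theoretical in scenarios 1
and 2 and empirical in scenarios 3 and 4. The centre is $\bmu$ in scenarios 1
and 3 and $\bar\by$ in scenarios 2 and 4. That work finds that, entry by entry,
$\bar\by$ gives an asymptotic variance no larger than $\bmu$ does.

We ask how much more can be gained in this way. The centre $\bmu_N$ may now be
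\emph{any} consistent estimator of $\bmu$, converging at any rate. We continue
the numbering as follows.
\begin{enumerate}
\item[5).] $\cov(\by)$ is known, and $\bC_N=\cov(\by)$.
\item[6).] $\cov(\by)$ is unknown, and $\bC_N=\widehat\bC+o_p(N^{-1/2})$.
\item[7).] $\cov(\by)$ is known, and $\bC_N$ is any positive definite statistic
that tends to it in probability.
\item[8).] $\cov(\by)$ is unknown, and $\bC_N$ is any positive definite
consistent estimator of it.
\end{enumerate}
Scenario 5 contains scenarios 1 and 2, and scenario 6 contains scenarios 3
and~4.

\subsection{Variants of the FastICA Algorithm}
Both variants \cite{Hyv} are built on the map
\[
\Mc(\bw)=\EE[g'(\bw^\TR\bx)\bw-g(\bw^\TR\bx)\bx]
\]
and return an orthogonal matrix $\bW=(\bw_1,\ldots,\bw_d)$. Their target is
$\bW^*=\cov(\by)^{-1/2}\bH$.

\subsubsection{The Deflationary Algorithm.}
For $i=1,\ldots,d$ in turn, one iterates the following step: apply $\Mc$ to
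$\bw_i$, project orthogonally to $\bw_1,\ldots,\bw_{i-1}$, and normalize. The
sources are numbered in their order of extraction.

\subsubsection{The Symmetric Algorithm.}
One iterates the following step: apply $\Mc$ to every column, then replace
$\bW$ by $(\bW\bW^\TR)^{-1/2}\bW$.

\medskip
Fixed points and convergence are understood up to the signs of the columns.

\section{Asymptotic Performance}

Fix an algorithm, one of the scenarios 5--8, and a reference model
$(\bmu,\bH,f_1,\ldots,f_d)$. A \emph{procedure} is a sequence of statistics
$(\bmu_N,\bC_N,\bW_N)$, with $\bW_N$ orthogonal, that has two properties under
the reference model. The preprocessing obeys the scenario, and $\bW_N$ is a
fixed point of the algorithm with probability tending to one.

To prevent a procedure from profiting from a guess of $\bH$, we use a local
minimax criterion. Let $\Tc$ be the space of matrices with zero diagonal in
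scenarios 6 and 8, and the space of skew-symmetric matrices in scenarios 5
and~7. For $\bT\in\Tc$, let $\Eb_\bT$ refer to the model with mixing matrix
$\bH\exp(-\bT/\sqrt N)$. A skew-symmetric $\bT$ leaves $\cov(\by)$ unchanged.
The gain matrix is
\[
\bG^{(\bT)}=\bW_N^\TR\bC_N^{-1/2}\bH\exp(-\bT/\sqrt N).
\]
Given weights $\omega_e>0$, write $\|\bA\|_\omega^2=\sum_e\omega_e\|\bA_e\|^2$
for a matrix and $\|\bz\|_\omega^2=\sum_e\omega_ez_e^2$ for a vector indexed by
pairs. The \emph{risk} of a procedure is
\[
\Rc=\sup_{\bT\in\Tc}\ \sup_{L>0}\ \limsup_{N\to\infty}\
\Eb_\bT\big[\min\big(L,\,N\|\bG^{(\bT)}\|_\omega^2\big)\big].
\]
For the procedures of \cite{Wei} and unit weights, this is the sum of the
asymptotic variances of the off-diagonal gains. The diagonal, which only sets
the scale of the outputs, is not counted.

\subsection{The Smallest Asymptotic Error}
For $e=(i,j)$, let $(p_e,q_e)=(1,0)$ for the deflationary algorithm and
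$(p_e,q_e)=(\sigma_i,\sigma_j)$ for the symmetric one. Put
\[
\bv_e=\begin{pmatrix}p_e\delta_i-q_e\gamma_j\\ p_e\gamma_i-q_e\delta_j\end{pmatrix},
\quad
\bJ_e=\begin{pmatrix}\kappa_i&1\\1&\kappa_j\end{pmatrix},
\quad
\bSig_e=\begin{cases}\dfrac{\bo\bo^\TR}{\kappa_i+\kappa_j-2}&\text{(scenarios 5, 7),}\\[2ex]
\bJ_e^{-1}&\text{(scenarios 6, 8),}\end{cases}
\]
and define $b_e$, $\bn_e$ and $\chi_e$ by the following table.
\[
\renewcommand{\arraystretch}{2.1}
\begin{array}{c@{\quad}|@{\quad}c@{\qquad}c@{\qquad}c}
\text{Scenario}&b_e&\bn_e&\chi_e\\ \hline
5&\dfrac{2}{\kappa_i+\kappa_j-2}&\frac12(p_e\alpha_i+q_e\alpha_j)\bo&p_e\gamma_i-q_e\gamma_j\\
6&\dfrac{(\kappa_i+1)(\kappa_j+1)}{2(\kappa_i\kappa_j-1)}&\frac12(p_e\alpha_i+q_e\alpha_j)\bo&\frac12(p_e\alpha_i-q_e\alpha_j)\\
7&\dfrac{2}{\kappa_i+\kappa_j-2}&\bv_e&p_e\gamma_i-q_e\gamma_j\\
8&\dfrac{\kappa_i+\kappa_j}{\kappa_i\kappa_j-1}&\bv_e&p_e\gamma_i-q_e\gamma_j
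\end{array}
\]
In every case $\bo^\TR\bn_e=p_e\alpha_i+q_e\alpha_j\neq0$. The number $b_e$ is
the Cram\'er--Rao bound for the pair $(G_{ij},G_{ji})$, with or without
knowledge of the covariance. In scenario 6 it also includes the cost of
empirical whitening. The \emph{excess error} of the pair is
\begin{equation}\label{eq:eps}
\varepsilon_e=\frac{p_e^2r_i+q_e^2r_j+\chi_e^2-\bn_e^\TR\bSig_e\bn_e}{\|\bn_e\|^2}\ \ge0 .
\end{equation}
In scenarios 5 and 6, centering by the sample mean has risk
$\sum_e\omega_e(b_e+\varepsilon_e)$. This recovers the variances of \cite{Wei}
for scenarios 2 and 4.\footnote{For the numerator of $V^{SYM}_{(2)}$ we obtain
$\beta_i+\beta_j-\eta_i^2-\eta_j^2-2\sigma_i\sigma_j\gamma_i\gamma_j$. It agrees
with the one printed in \cite{Wei} when $\sigma_i=\sigma_j$ and
$\eta_i^2=\eta_j^2$.}

The effect of any other centering is described by a cone. For
$\bth=(\ba,\bm)\in\Rb^d\times\Rb^d$ near $\bth_0=(\one,\mathbf 0)$, define
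\[
\Phi_e(\bth)=\frac{p_eh_i(a_i,m_i)\,m_j-q_eh_j(a_j,m_j)\,m_i}{\|\bn_e\|}.
\]
In scenarios 5 and 6, $\ba$ is replaced by $\one$ in this formula. Let
$\Kc\subset\Rb^{d(d-1)/2}$ be the closed cone of all limits of sequences
$t_n\Phi(\bth_n)$ with $t_n\ge0$ and $\bth_n\to\bth_0$.

\begin{theorem}\label{th:lower}
Assume (A1) and (A2). Let $\bZ$ have independent components
$Z_e\sim\Nc(0,\varepsilon_e)$. For both algorithms and each of the scenarios
5--8, every procedure satisfies
\begin{equation}\label{eq:main}
\Rc\ \ge\ \Rc^*:=\sum_e\omega_eb_e+\Eb\Big[\min_{\bk\in\Kc}\|\bZ-\bk\|_\omega^2\Big].
\end{equation}
This includes procedures that use the true mean and the source densities.
\end{theorem}

\begin{theorem}\label{th:upper}
Assume (A1)--(A3). For both algorithms and each of the scenarios 5--8, there is
a procedure with $\Rc=\Rc^*$. It uses only the data, $g$, the weights, an
initial matrix in a sufficiently small fixed neighbourhood of $\bW^*$, and
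$\cov(\by)$ if that is known. With probability tending to one, the unmodified
algorithm, run on the preprocessed data, converges to $\bW_N$ from every point
of that neighbourhood.
\end{theorem}

\subsection{Closed-Form Expressions}

\begin{corollary}\label{co:two}
Assume (A1)--(A3), and let $g$ be a standard nonlinearity. The following hold
for both algorithms.
\begin{enumerate}
\item In scenarios 5 and 6, $\Rc^*<\sum_e\omega_e(b_e+\varepsilon_e)$. Thus the
sample mean is not an optimal centering, even for symmetric sources.
\item If $d=2$, then $\Rc^*=\omega_eb_e$ in all four scenarios. In particular,
FastICA attains the Cram\'er--Rao bound in scenario 8.
\end{enumerate}
\end{corollary}

\begin{corollary}\label{co:tree}
Assume (A1), (A2) and $\eta_i\ne0$ for all $i$. Then
\[
\Rc^*=\sum_e\omega_e\big(b_e+(1-\pi_e)\varepsilon_e\big),
\qquad\text{with}\quad\sum_e\pi_e=d-1,
\]
where $\pi_e$ is given as follows.
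\begin{enumerate}
\item Deflationary algorithm:
\[
\pi_{(i,j)}=\frac{\omega_{(i,j)}\eta_i^2/\|\bn_{(i,j)}\|^2}
{\sum_{l<j}\omega_{(l,j)}\eta_l^2/\|\bn_{(l,j)}\|^2}.
\]
\item Symmetric algorithm: $\pi_e$ is the probability that $e$ belongs to a
random spanning tree on $\{1,\ldots,d\}$, drawn with probability proportional
to the product of $\omega_e\eta_i^2\eta_j^2/\|\bn_e\|^2$ over its edges.
\end{enumerate}
For identically distributed sources and unit weights, both algorithms satisfy
\begin{equation}\label{eq:2d}
\Rc^*=\binom d2\Big[b+\Big(1-\frac2d\Big)\varepsilon\Big],
\end{equation}
where $b$ and $\varepsilon$ are the common values of $b_e$ and $\varepsilon_e$.
\end{corollary}

Let $\ell_d=\Eb\|\bOm\|^2$, where $\bOm$ is a $d\times d$ skew-symmetric matrix
with independent $\Nc(0,1)$ entries above the diagonal. Then $\ell_2=1$,
$\ell_3=3$, and $\ell_d/\binom d2\sim 8/d$ for large $d$.

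\begin{corollary}\label{co:sym}
Assume (A1) and (A2), and consider the symmetric algorithm with identically
distributed sources and unit weights. In all four scenarios,
$\varepsilon=r/\alpha^2-1/(\kappa-1)$ and
\begin{equation}\label{eq:8d}
\Rc^*\ge\binom d2(b+\varepsilon)-\ell_d\,\varepsilon .
\end{equation}
Equality holds in scenarios 7 and 8 if (A3) holds, the source density is even
and $\Eb[s_1g''(s_1)]\ne0$. In that case the Cram\'er--Rao bound is also
attained for $d=3$.
\end{corollary}

The condition $\Eb[s_1g''(s_1)]\ne0$ always holds for $u^3$ and $\tanh u$.

\begin{remark}
The closest earlier work is the comparison of scenarios 1--4 in \cite{Wei}; see
also \cite{Wei2}. The Cram\'er--Rao bound is taken from \cite{TKO}, and the
observation that empirical whitening limits accuracy goes back to \cite{Car}.
FastICA has been improved by adapting the nonlinearity \cite{EFICA,MNOT,WM},
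the extraction order \cite{Rel} and the way the contrasts are combined
\cite{Sq}. Robust whitening matrices are discussed in \cite{NT}, and efficient
estimation outside the FastICA family in \cite{CB}. Our pilot estimator
(Lemma~\ref{le:pilot}) is a one-step estimator of the latter kind, with scores
fitted as in \cite{PG}, and the lower bound adapts the H\'ajek--Le Cam method
\cite{vdV}. To our knowledge, the optimum (\ref{eq:main}) over all consistent
preprocessing rules and its closed forms are new.
\end{remark}

\begin{example}\label{ex}
Let $g(u)=u^3$, let the weights be one, and let each source be a standardized
gamma variable of shape $\lambda>2$. Conditions (A1)--(A3) hold, with
\[
\kappa=\frac{\lambda}{\lambda-2},\quad \eta=\frac2{\sqrt\lambda},\quad
\delta=3,\quad\alpha=-\frac6\lambda,\quad
r=\frac{6(\lambda+1)(\lambda+14)}{\lambda^2}.
\]
For $\lambda=4$, the formulas of \cite{Wei} and (\ref{eq:2d}) give the
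following risks per pair.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l@{\qquad}c@{\qquad}c}
\text{Scenario}&\text{Deflationary}&\text{Symmetric}\\ \hline
\text{3: true mean}&31.89&15.94\\
\text{4: sample mean}&31&15.5\\
\text{6: best centering}&1.5+29.5(1-\frac2d)&1.5+14(1-\frac2d)\\
\text{8: best centering and whitening}&\frac43+\frac{58}{39}(1-\frac2d)&\frac43+14(1-\frac2d)
\end{array}
\]
Now let $\lambda\to\infty$ in scenario 8. Then $b\sim\lambda/2$. The symmetric
algorithm has $\varepsilon\sim\lambda^2/6$, whereas the deflationary one has
$\varepsilon\le(r+\gamma^2)/(\delta^2+\gamma^2)\to5/6$. Hence the ratio of the
best deflationary risk to the Cram\'er--Rao bound tends to one. For every
$d\ge3$, the same ratio for the symmetric algorithm tends to infinity.
\end{example}

\subsection{Discussion}
FastICA solves $\binom d2$ equations. When the $\eta_i$ are non-zero, moving
the centre perturbs them in $d-1$ directions, which explains the fraction $2/d$
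in (\ref{eq:2d}). When the $\eta_i$ vanish, the two centerings of \cite{Wei}
tie. Yet for identically distributed sources, Corollary~\ref{co:sym} shows that
this case allows the largest possible fraction of the symmetric algorithm's
excess to be removed. Root-$N$ consistent preprocessing cannot achieve this,
because $\Phi$ then vanishes to second order at $\bth_0$.

Whitening can have an effect that persists for large $d$. For identically
distributed sources in scenario 4, the risk per pair is $2r/\alpha^2+1$ for the
deflationary algorithm and exactly half of that for the symmetric one. In
scenario 8, the deflationary excess has denominator $\delta^2+\gamma^2$ in
place of $\alpha^2$, while the symmetric excess is unchanged.
Example~\ref{ex} shows that the ranking can be reversed by an unbounded factor.

The rule of Theorem~\ref{th:upper} is built from an efficient pilot estimator.
Its purpose is to show that the bound is sharp, not to save computation.
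Inconsistent preprocessing, which in effect replaces $g(u)$ by $g(au+m)$, is
not covered by our results.

\section{Proofs}

Probabilities refer to the reference model unless stated otherwise. Write
$\bG=\bG^{(\mathbf 0)}$ and $\bS_N=\bH^{-1}\bC_N\bH^{-\TR}$. The outputs
$\bu=\bW^\TR\bx$ satisfy
\begin{equation}\label{eq:u}
\bu=\bG(\bs-\bar\bs)+\bm,\qquad \bG\bS_N\bG^\TR=\bI,
\end{equation}
where $\bm=\bW^\TR\bC_N^{-1/2}(\bar\by-\bmu_N)$. Define
\[
\Psi_e(\bG,\bm)=p_e\EE[g(u_i)u_j]-q_e\EE[g(u_j)u_i].
\]
We will often use the integration by parts formula
$\Eb[\psi_i(s_i)\phi(s_i)]=\Eb[\phi'(s_i)]$.

\subsection{The Fixed-Point Equations}

\begin{lemma}\label{le:fix}
There is a neighbourhood of $\bW^*$ such that, for any consistent preprocessing
and with probability tending to one, the algorithm has exactly one fixed point
in it and converges to that point from the whole neighbourhood. This point is
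the only orthogonal matrix in the neighbourhood with $\Psi_e=0$ for all $e$. It
is root-$N$ consistent if the preprocessing is.
\end{lemma}

\begin{proof}
By the uniform law of large numbers, $\Mc$ and its derivative converge in
probability, uniformly on the sphere, to their population versions. The
population map sends $\bw_i^*$ to $\alpha_i\bw_i^*$. Its derivative there in
the direction $\bw_j^*$, $j\ne i$, is
\[
\Eb[g''(s_i)s_j]\bw_i^*+\delta_i\bw_j^*-\bW^*\Eb[g'(s_i)s_j\bs]=\mathbf 0 .
\]
After multiplying column $i$ by $\sigma_i$, the symmetric iteration is
therefore a $\frac12$-contraction of a small ball around $\bW^*$, with
probability tending to one. By induction on $i$, the same holds for each
deflationary stage around $\bw_i^*$. The distance from the centre of the ball
to the fixed point is at most twice the displacement of the centre. That
displacement is $o_p(1)$, and it is $O_p(N^{-1/2})$ for root-$N$ consistent
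preprocessing by the central limit theorem.

Let $\bM=\bW^\TR(\Mc(\bw_1),\ldots,\Mc(\bw_d))$. Near $\bW^*$ it is close to
$\diag(\alpha_i)$, and $M_{ji}=-\EE[g(u_i)u_j]$ for $j\ne i$. A deflationary
fixed point is thus characterized by $M_{ji}=0$ for $j>i$. A symmetric fixed
point is one for which $\bM$ times some diagonal sign matrix is symmetric
positive definite. The signs must be the $\sigma_i$, and positivity is then
automatic. Both conditions read $\Psi_e=0$. \qed
\end{proof}

For $i\ne j$, introduce the statistics
\[
\zeta_{ij}=\sqrt N\,\EE[(g(s_i)-\eta_i)s_j],\quad
\Delta_{ij}=-\sqrt N\,\EE[\psi_i(s_i)s_j],\quad
c_e=\sqrt N\,\EE[s_is_j].
\]
Define $\bX^N\in\Tc$ by $\bX^N_e=\bSig_e\bDel_e$. In scenario 6, put
\[
\xi_e=p_e\zeta_{ij}-q_e\zeta_{ji}-\tfrac12(\one^\TR\bv_e)c_e,\qquad
Y^N_e=c_e+\one^\TR\bX^N_e .
\]
In the other scenarios, put $\xi_e=p_e\zeta_{ij}-q_e\zeta_{ji}$ and $Y_e^N=0$.
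Finally, let
\[
Z_e^N=-(\xi_e+\bn_e^\TR\bX_e^N)/\|\bn_e\|,\qquad \bnu_e=\bn_e/\|\bn_e\| .
\]
Note that in scenarios 5 and 6,
\begin{equation}\label{eq:v}
\bv_e=\bn_e+\tfrac12(\one^\TR\bv_e)\one .
\end{equation}

\begin{lemma}\label{le:clt}
$(\bX^N,\bY^N,\bZ^N)$ converges in law to a centred Gaussian triple
$(\bX,\bY,\bZ)$. Different pairs $e$ are independent, and $\bX$ is independent
of $(\bY,\bZ)$. Moreover,
\[
\cov(\bX_e)=\bSig_e,\qquad \Eb[Z_e^2]=\varepsilon_e,\qquad
\tr\bSig_e+\tfrac12\Eb[Y_e^2]=b_e .
\]
Under (A3), $\varepsilon_e>0$.
\end{lemma}

\begin{proof}
Each summand attached to $e$ is a combination of products of a centred
square-integrable function of $s_i$ with one of $s_j$. So the central limit
theorem applies, and different pairs are uncorrelated. Integration by parts
gives
\[
\cov(\bDel_e)=\bJ_e,\quad \cov(\bDel_e,c_e)=-\one,\quad
\cov(\bDel_e,\,p_e\zeta_{ij}-q_e\zeta_{ji})=-\bv_e .
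\]
Hence $\cov(\bX_e)=\bSig_e\bJ_e\bSig_e=\bSig_e$ and
$\cov(\bX^N_e,\xi_e)=-\bSig_e\bn_e$. For the latter we use (\ref{eq:v}) in
scenarios 5 and 6, and $\bSig_e\one=\mathbf 0$ in scenario 5. It follows that
$Y_e$ and $Z_e$ are uncorrelated with $\bX_e$, and that
$\|\bn_e\|^2\Eb[Z_e^2]=\Eb[\xi_e^2]-\bn_e^\TR\bSig_e\bn_e$.

With $g_i^\perp=g(s_i)-\eta_i-\gamma_is_i$, the summand of $\xi_e$ is
$p_eg_i^\perp s_j-q_eg_j^\perp s_i\pm\chi_es_is_j$. Its three terms are
uncorrelated, which gives (\ref{eq:eps}). In scenario 6,
\[
\Eb[Y_e^2]=1-\one^\TR\bJ_e^{-1}\one
=\frac{(\kappa_i-1)(\kappa_j-1)}{\kappa_i\kappa_j-1},
\]
and the values of $b_e$ follow.

If $\varepsilon_e=0$, the summand of $Z_e^N$ vanishes. Multiplying it by $s_j$
and integrating over $s_j$ expresses $g(s_i)$ as a linear combination of $1$,
$s_i$ and $\psi_i(s_i)$, which (A3) forbids. \qed
\end{proof}

From now on, write $\bG=\diag(\ba)+\bU/\sqrt N$, where $\bU$ has zero diagonal.
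Put $\bth=(\ba,\bm)$ and $\bD=\bU-\bX^N$.

\begin{lemma}\label{le:exp}
Fix $L>0$ and $\rho_N\to0$. Consider all $(\bG,\bm)$ with $\|\bU\|\le L$,
$\|\bth-\bth_0\|\le\rho_N$ and, in scenarios 5 and 6, $\bG\bS_N\bG^\TR=\bI$.
Uniformly over this set,
\begin{equation}\label{eq:exp}
\sqrt N\,\Psi_e/\|\bn_e\|=\bnu_e^\TR\bD_e-Z_e^N+\sqrt N\,\Phi_e(\bth)+o_p(1).
\end{equation}
In scenarios 5 and 6 we also have $\one^\TR\bD_e=-Y_e^N+o_p(1)$.
\end{lemma}

\begin{proof}
By (\ref{eq:u}), $u_i=a_is_i+m_i+\varrho_i/\sqrt N$ with
$\varrho_i=\sum_lU_{il}s_l-\sqrt N(\bG\bar\bs)_i$. Taylor's formula and (A2)
give
\[
g(u_i)=g(a_is_i+m_i)+N^{-1/2}g'(s_i)\varrho_i+o_p(N^{-1/2})(1+\|\bs\|)^3,
\]
uniformly in the parameters and the observations. The functions $g(as_i+m)$ and
$g(as_i+m)s_j$ are Lipschitz in $(a,m)$ near $(1,0)$, with square-integrable
Lipschitz constants. They therefore form Donsker classes
\cite[Example 19.7]{vdV}, and the second family has mean zero for $j\ne i$.
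Consequently, uniformly,
\begin{align*}
\EE[g(u_i)]&=h_i(a_i,m_i)+O_p(N^{-1/2}),\\
\EE[g(u_i)(s_i-\bar s_i)]&=\gamma_i+o_p(1),\\
\sqrt N\,\EE[g(u_i)(s_j-\bar s_j)]&=\zeta_{ij}+\delta_iU_{ij}+o_p(1),\qquad j\ne i .
\end{align*}
Substituting $u_j=\sum_lG_{jl}(s_l-\bar s_l)+m_j$ and using $m_j\to0$, we get
\begin{equation}\label{eq:raw}
\sqrt N\,\EE[g(u_i)u_j]=\zeta_{ij}+\delta_iU_{ij}+\gamma_iU_{ji}
+\sqrt N\,h_i(a_i,m_i)m_j+o_p(1).
\end{equation}
This proves (\ref{eq:exp}) in scenarios 7 and 8.

In scenarios 5 and 6, the diagonal of $\bG\bS_N\bG^\TR=\bI$ gives
$\ba=\one+O_p(N^{-1/2})$. Since $h_i$ is locally Lipschitz and $m_j\to0$, we
may replace $a_i$ by $1$ in (\ref{eq:raw}). The off-diagonal entries give
$\one^\TR\bU_e=o_p(1)$ in scenario 5 and $\one^\TR\bU_e=-c_e+o_p(1)$ in
scenario 6. This is the last assertion. Together with (\ref{eq:v}) and
(\ref{eq:raw}), it also gives (\ref{eq:exp}). \qed
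\end{proof}

Now take any procedure. As $g$ is odd, we may change the signs of the columns
of $\bW_N$ so that $a_i\ge0$. Denote the resulting $\bU$ by $\bU^N$, and view
it in the one-point compactification of its space. Then every subsequence of
$(\bU^N,\bX^N,\bY^N,\bZ^N)$ has a further subsequence that converges in law.

\begin{lemma}\label{le:lim}
Let $(\bU,\bX,\bY,\bZ)$ be such a limit. On $\{\bU\ne\infty\}$, put
$\bD=\bU-\bX$ and $k_e=Z_e-\bnu_e^\TR\bD_e$. Almost surely on this event,
$\bk\in\Kc$ and
\begin{equation}\label{eq:D}
\|\bD\|_\omega^2\ge\|\bZ-\bk\|_\omega^2+\tfrac12\|\bY\|_\omega^2 .
\end{equation}
Equality holds exactly when $\bD_e=(Z_e-k_e)\bnu_e-\frac12Y_e\one$ for all $e$,
and this is always the case in scenarios 5 and 6.
\end{lemma}

\begin{proof}
By consistency and (\ref{eq:u}), $\bm\to\mathbf 0$ and $\bG\bG^\TR\to\bI$ in
probability. On $\{\|\bU^N\|\le L\}$ we thus have $\bth\to\bth_0$ and
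$\bW_N\to\bW^*$. Lemmas~\ref{le:fix} and \ref{le:exp}, with $\rho_N$ decreasing
slowly enough, give on this event
\[
Z_e^N-\bnu_e^\TR(\bU_e^N-\bX_e^N)=\sqrt N\,\Phi_e(\bth)+o_p(1).
\]
The left side is bounded in probability. By compactness and the definition of
$\Kc$, the distance to $\Kc$ of any bounded sequence $\sqrt N\Phi(\bth_N)$ with
$\bth_N\to\bth_0$ tends to zero. The portmanteau theorem gives $\bk\in\Kc$ on
$\{\|\bU\|<L\}$, for every $L$.

In scenarios 7 and 8, $\bY=\mathbf 0$ and (\ref{eq:D}) is the Cauchy--Schwarz
inequality. In scenarios 5 and 6, the same limit argument gives
$\one^\TR\bD_e=-Y_e$, and $(\bnu_e,\one/\sqrt2)$ is an orthonormal basis. \qed
\end{proof}

\subsection{Proof of Theorem \ref{th:lower}}
Let $\varphi(\bz)=\prod_i\sqrt{f_i(z_i)}$. Under the mixing matrix
$\bH\exp(-t\bT)$, the vector $\bH^{-1}(\by-\bmu)$ has density
$\varphi(\exp(t\bT)\bz)^2$, because $\tr\bT=0$. By (A1), $\varphi$ is weakly
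differentiable and
\[
\nabla\varphi(\bz)^\TR\bT\bz=-\tfrac12\varphi(\bz)\sum_{i\ne j}T_{ij}\psi_i(z_i)z_j
\]
is square integrable. Composition with $\exp(t\bT)$ is a strongly continuous
group of isometries of $L^2$. Integrating along this flow shows that the model
is differentiable in quadratic mean. By \cite[Theorem 7.2]{vdV}, the
log-likelihood ratio of the model $\bT$ to the reference model is
\[
\sum_e\big(\bT_e^\TR\bJ_e\bX_e^N-\tfrac12\bT_e^\TR\bJ_e\bT_e\big)+o_p(1).
\]
Here we used $\bSig_e\bJ_e\bT_e=\bT_e$, which gives
$\bT_e^\TR\bDel_e=\bT_e^\TR\bJ_e\bX_e^N$.

Fix a subsequence with a limit as in Lemma~\ref{le:lim}. By Le Cam's third
lemma \cite[Theorem 6.6]{vdV}, it also converges in law under each $\bT$, and
the new limit has density
\begin{equation}\label{eq:tilt}
\exp\sum_e\big(\bT_e^\TR\bJ_e\bX_e-\tfrac12\bT_e^\TR\bJ_e\bT_e\big)
\end{equation}
with respect to the old one. This density depends on $\bX$ only. Under $\bT$,
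therefore, $\bX_e\sim\Nc(\bT_e,\bSig_e)$, the pair $(\bY,\bZ)$ keeps its law
and remains independent of $\bX$, and Lemma~\ref{le:lim} still holds.

We have $\sqrt N\bG_e^{(\bT)}=\bU^N_e-(\bG\bT)_e+o_p(1)$. Also $\|\bG\|\to1$,
and $\bG\to\bI$ where $\bU^N$ is bounded. So the truncated loss equals
$\min(L,\|\bU^N-\bT\|^2_\omega)+o_p(1)$, and by contiguity this remains true
under $\bT$. This function of $\bU^N$ is continuous on the compactification.
Letting $N\to\infty$ and then $L\to\infty$ gives
\[
\Rc\ge\sup_{\bT\in\Tc}\Eb_\bT\|\bU-\bT\|_\omega^2 .
\]
We may thus assume that $\bU\ne\infty$ almost surely.

Give the $\bT_e$ independent priors $\Nc(\mathbf 0,\tau\bSig_e)$, and put
$B=\sum_e\omega_e\tr\bSig_e$. By (\ref{eq:tilt}), the posterior of $\bT_e$
given $(\bU,\bX,\bY,\bZ)$ is
$\Nc(\frac{\tau}{1+\tau}\bX_e,\frac{\tau}{1+\tau}\bSig_e)$. Hence, with
expectations taken under the Bayesian joint law,
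\[
\Rc\ge\frac{\tau}{1+\tau}B+\Eb\Big\|\bD+\frac{\bX}{1+\tau}\Big\|_\omega^2,
\qquad \Eb\Big\|\frac{\bX}{1+\tau}\Big\|_\omega^2=\frac{B}{1+\tau}.
\]
Lemmas~\ref{le:clt} and \ref{le:lim} give $\Eb\|\bD\|_\omega^2\ge\Rc^*-B$ for
every $\tau$. Minkowski's inequality and $\tau\to\infty$ prove
(\ref{eq:main}). \qed

\medskip
The same argument evaluates the risk whenever $\bU^N$ is tight and the limit
$\bD$ is a fixed function of $(\bY,\bZ)$. Then $\bU-\bT=(\bX-\bT)+\bD$ is a sum
of independent terms whose laws do not depend on $\bT$, so
\begin{equation}\label{eq:risk}
\Rc=B+\Eb\|\bD\|_\omega^2 .
\end{equation}
For the sample mean in scenarios 5 and 6 we have $\bm=\mathbf 0$, hence
$\bk=\mathbf 0$. This gives the risk $\sum_e\omega_e(b_e+\varepsilon_e)$ stated
after (\ref{eq:eps}).

\subsection{Proof of Theorem \ref{th:upper}}
We need a pilot estimator, and a way to reach the points of $\Kc$ at every
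sample size.

\begin{lemma}\label{le:pilot}
From the inputs listed in Theorem~\ref{th:upper} one can compute a matrix
$\widehat\bGam$ such that $\widehat\bG=\widehat\bGam\bH$ satisfies
$\widehat\bG=\bI+O_p(N^{-1/2})$ and $\sqrt N\,\widehat\bG_e=\bX_e^N+o_p(1)$.
\end{lemma}

\begin{proof}
Call \emph{ordinary FastICA} the algorithm of scenario 2 if the covariance is
known, and that of scenario 4 otherwise. With signs aligned to the initial
matrix, it is root-$N$ consistent by Lemma~\ref{le:fix}.

Fix smooth compactly supported functions $\phi_1=0,\phi_2,\ldots$ that are
uniformly dense in $C_0(\Rb)$, and hence dense in each $L^2(f_i)$. Retain those
with $l\le\log N$ and $\|\phi_l\|_{C^2}\le\log N$. Run ordinary FastICA on the
first $n=\lfloor N^{1/3}\rfloor$ observations. Let $\hat\psi_i$ be the retained
function $\phi$ that minimizes the average of $\phi^2-2\phi'$ over the $i$th
output, and let $-\hat\kappa_i$ be the minimum. By the Lipschitz bounds and
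Chebyshev's inequality, this average equals
\[
\|\phi-\psi_i\|_{L^2(f_i)}^2-\kappa_i+O_p(n^{-1/2}\log^3N),
\]
uniformly over the retained functions. Thus $\hat\psi_i\to\psi_i$ in $L^2(f_i)$
and $\hat\kappa_i\to\kappa_i$, in probability.

Run ordinary FastICA on the whole sample. Let $\widetilde\bGam$ be its demixing
matrix $\bW^\TR\bC_N^{-1/2}$, let $\tilde\bs=\widetilde\bGam(\by-\bar\by)$, and
let $\widetilde\bU=\sqrt N(\widetilde\bGam\bH-\bI)=O_p(1)$. For $i\ne j$, let
$Q_{ij}$ be the average of $\hat\psi_i(\tilde s_i)\tilde s_j$ over $t>n$. Up to
$O_p(N^{-1}\log N)$, it is the average of
\[
\hat\psi_i(s_i)s_j+\hat\psi_i'(s_i)s_j(\tilde s_i-s_i)+\hat\psi_i(s_i)(\tilde s_j-s_j).
\]
Condition on the first $n$ observations. The first term averages to
$-\Delta_{ij}/\sqrt N+o_p(N^{-1/2})$, because $(\hat\psi_i-\psi_i)(s_i)s_j$ is
centred and has variance $o_p(1)$. The averages of
\[
\hat\psi_i'(s_i)s_js_l,\qquad \hat\psi_i'(s_i)s_j,\qquad
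\hat\psi_i(s_i)s_l,\qquad\hat\psi_i(s_i)
\]
are within $O_p(N^{-1/2}\log N)$ of their conditional means. These means tend
to $\kappa_i1_{\{l=j\}}$, $0$, $1_{\{l=i\}}$ and $0$, respectively. Therefore
\[
\sqrt N\,\bQ_e=-\bDel_e+\bJ_e\widetilde\bU_e+o_p(1).
\]
Let $\bK$ have zero diagonal and $\bK_e=\widehat\bSig_e\bQ_e$, where
$\widehat\bSig_e$ is computed from the $\hat\kappa_i$. For
$\widehat\bGam=(\bI-\bK)\widetilde\bGam$ we obtain
\[
\sqrt N\,\widehat\bG_e=\bX_e^N+(\bI-\bSig_e\bJ_e)\widetilde\bU_e+o_p(1).
\]
The middle term is zero in scenarios 6 and 8. In scenarios 5 and 7,
$\widetilde\bGam\bH$ is orthogonal, so $\widetilde\bU_e$ is a multiple of $\bo$
up to $o_p(1)$, and $\bSig_e\bJ_e\bo=\bo$. \qed
\end{proof}

\begin{lemma}\label{le:curve}
Under (A3), for every $\bk'$ in a dense subset of $\Kc$ there are $c>0$ and a
deterministic sequence $\bth_N=\bth_0+O(N^{-c})$ with
$\sqrt N\,\Phi(\bth_N)\to\bk'$.
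\end{lemma}

\begin{proof}
We use the curve selection lemma \cite{Loj}: if a point lies in the closure of
a set defined near it by finitely many strict analytic inequalities, then some
analytic curve starts at that point and lies in the set for all small positive
times.

The origin is reached by $\bth_N=\bth_0$. Let $\bk\in\Kc\setminus\{\mathbf 0\}$
and $0<\epsilon<1$. The closure of
\[
\big\{\bth:\ \bk^\TR\Phi(\bth)>0,\quad
(\bk^\TR\Phi(\bth))^2>(1-\epsilon^2)\|\bk\|^2\|\Phi(\bth)\|^2\big\}
\]
contains $\bth_0$. Along the resulting curve,
$\Phi(\bth(t))=t^l\bk''+O(t^{l+1})$, with $l\ge1$ and $\bk''\ne\mathbf 0$. The
angle between $\bk''$ and $\bk$ is at most $\arcsin\epsilon$. So for a suitable
$t_0>0$, the vector $\bk'=t_0^l\bk''$ is within $\epsilon\|\bk\|$ of $\bk$.
Take $\bth_N=\bth(t_0N^{-1/(2l)})$. \qed
\end{proof}

\subsubsection{The rule.}
Given $(\bA,\bm)$, put $\bGam=\bA\widehat\bGam$ and
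$\bu=\bGam(\by-\bar\by)+\bm$. Call $(\bA,\bm)$ \emph{feasible} if
\begin{enumerate}
\item $\|\bA-\bI\|+\|\bm\|\le1/\log N$;
\item the outputs $\bu$ satisfy $\Psi_e=0$ for all $e$;
\item $\bGam\,\cov(\by)\bGam^\TR=\bI$ in scenario 5, and
$\bGam\widehat\bC\bGam^\TR=\bI$ in scenario 6.
\end{enumerate}
The feasible set is compact and is determined by the permitted inputs. Choose a
measurable minimizer of $\|\bA\|_\omega$ over it, and set
\[
\bC_N=(\bGam^\TR\bGam)^{-1},\qquad \bmu_N=\bar\by-\bGam^{-1}\bm,\qquad
\bW_N=\bC_N^{1/2}\bGam^\TR .
\]
If the set is empty or the pilot is undefined, use ordinary FastICA. This
preprocessing is consistent and obeys the scenario. The matrix $\bW_N$ is
orthogonal, tends to $\bW^*$, and has outputs $\bu$. By Lemma~\ref{le:fix}, the
algorithm converges to it as claimed.

\subsubsection{A good feasible point.}
Fix $\bk'$ and $\bth_N=(\ba_N,\bm_N)$ as in Lemma~\ref{le:curve}. For
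$\bt\in\Rb^{d(d-1)/2}$, define $\bG(\bt)$ as follows. In scenarios 7 and 8, its
diagonal is $\ba_N$ and $\sqrt N\bG(\bt)_e=\bX_e^N+t_e\bnu_e$. In scenarios 5
and 6,
\[
\bG(\bt)=\exp\big(\bOm(\bt)/\sqrt N\big)\,\bS_N^{-1/2},\qquad
\bOm(\bt)_e=(\bnu_e^\TR\bX_e^N+t_e)\bnu_e,
\]
where $\bOm(\bt)$ is skew-symmetric and $\bS_N$ corresponds to $\cov(\by)$ or
$\widehat\bC$, respectively. Then $\bG(\bt)\bS_N\bG(\bt)^\TR=\bI$. In all four
scenarios, uniformly for bounded $\bt$,
\[
\sqrt N\bG(\bt)_e-\bX_e^N=t_e\bnu_e-\tfrac12Y_e^N\one+o_p(1).
\]
By Lemma~\ref{le:exp}, the continuous map
\[
\bt\mapsto\Big(t_e-\sqrt N\,\Psi_e(\bG(\bt),\bm_N)/\|\bn_e\|\Big)_e
\]
equals $\bZ^N-\bk'+o_p(1)$, uniformly on the unit ball around $\bZ^N-\bk'$.
With probability tending to one, Brouwer's theorem gives a fixed point
$\bt=\bZ^N-\bk'+o_p(1)$. All $\Psi_e$ vanish there, so
$(\bG(\bt)\widehat\bG^{-1},\bm_N)$ is feasible. By Lemma~\ref{le:pilot}, the
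minimizer therefore satisfies
\begin{equation}\label{eq:up}
N\|\bA\|_\omega^2\le\|\bZ^N-\bk'\|_\omega^2+\tfrac12\|\bY^N\|_\omega^2+o_p(1).
\end{equation}

\subsubsection{The risk.}
The gain of the procedure is $\bA\widehat\bG$. By (\ref{eq:up}), $\bU^N$ is
tight and $\bU^N_e-\bX^N_e=\sqrt N\bA_e+o_p(1)$. Take any subsequential limit,
and apply (\ref{eq:up}) to a countable dense set of points $\bk'$. Almost
surely,
\[
\|\bD\|_\omega^2\le\min_{\bk'\in\Kc}\|\bZ-\bk'\|_\omega^2+\tfrac12\|\bY\|_\omega^2 .
\]
So equality holds in (\ref{eq:D}), and $\bk$ is a point of $\Kc$ nearest to
$\bZ$. The nearest point is unique wherever the distance to $\Kc$ is
differentiable. This is so almost everywhere, and $\bZ$ has a density because
all $\varepsilon_e$ are positive. Hence $\bD$ is a fixed function of
$(\bY,\bZ)$, the same for every subsequence. Formula (\ref{eq:risk}) and
Lemma~\ref{le:clt} give $\Rc=\Rc^*$. \qed

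\subsection{Proofs of the Corollaries}\label{sec:cor}

\subsubsection{Analyticity for the standard nonlinearities.}
For $u^3$, the function $h_i$ is a polynomial. The other two nonlinearities are
holomorphic and bounded on the region
$|\mathrm{Im}\,z|\le(1+|\mathrm{Re}\,z|)/4$. This region contains $as+m$ for
all real $s$ and all complex $a,m$ with $|a-1|,|m|<1/5$. So $h_i$ is analytic
near $(1,0)$. The region also contains a strip, so $h_i(1,\cdot)$ is analytic
and bounded on $\Rb$.

\subsubsection{Proof of Corollary \ref{co:two}.}
Take $e=(1,2)$ and $\ba=\one$. We claim that
\[
F(m_1,m_2)=p_eh_1(1,m_1)m_2-q_eh_2(1,m_2)m_1
\]
takes both signs in every neighbourhood of the origin. Otherwise its gradient
vanishes at each of its zeros near the origin. At the origin this gives
$q_e\eta_2=0$, so $F(m_1,0)=0$. At $(m_1,0)$ it then gives
$p_eh_1(1,m_1)=q_e\delta_2m_1$ for small $m_1$.

For $u^3$ this is false. In the other two cases, analyticity and boundedness
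force $h_1(1,\cdot)\equiv0$. But for $\tanh$ this function is strictly
increasing. For $u\exp(-u^2/2)$, its Fourier transform is non-zero in a
punctured neighbourhood of the origin. The claim follows.

Normalizing non-zero values of $\Phi$ shows that $\Kc\ne\{\mathbf 0\}$, and
that $\Kc=\Rb$ when $d=2$. As $\bZ$ has a positive density, both assertions
follow from (\ref{eq:main}). \qed

\subsubsection{Proof of Corollary \ref{co:tree}.}
Consider first the deflationary algorithm. Since $\eta_1\ne0$, boundedness of
$t_n\Phi_{(1,j)}(\bth_n)$ implies that $t_nm_{n,j}$ is bounded for $j\ge2$.
Hence every point of $\Kc$ has the form $k_e=\eta_ix_j/\|\bn_e\|$, with
$\bx\in\Rb^d$.

For the symmetric algorithm, write $(\bx\wedge\bx')_e=x_ix_j'-x_jx_i'$. Then
\begin{equation}\label{eq:wedge}
\|\bn_e\|\Phi_e=(\tilde{\mathbf h}\wedge\bm)_e,\qquad
\tilde h_i=\sigma_ih_i(a_i,m_i)\to\sigma_i\eta_i .
\end{equation}
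In this product, $\bm$ may be replaced by its component $\bm^\perp$ orthogonal
to $\tilde{\mathbf h}$, and
$\|\tilde{\mathbf h}\wedge\bm\|=\|\tilde{\mathbf h}\|\,\|\bm^\perp\|$. So
$t_n\bm_n^\perp$ is bounded whenever $t_n\Phi(\bth_n)$ is. Hence every point of
$\Kc$ has the form $k_e=(\sigma_i\eta_ix_j-\sigma_j\eta_jx_i)/\|\bn_e\|$.

For both algorithms every $\bx$ occurs, by taking $\bth_n=(\one,\bx/n)$ and
$t_n=n$. Thus $\Kc$ is a linear space of dimension $d-1$. Let $\pi_e$ be the
diagonal entries of the orthogonal projector onto
$\{(\sqrt{\omega_e}k_e)_e:\bk\in\Kc\}$. They sum to $d-1$. Since the $Z_e$ are
independent, the expectation in (\ref{eq:main}) equals
$\sum_e\omega_e(1-\pi_e)\varepsilon_e$.

For the deflationary algorithm, this space is an orthogonal sum of lines, one
for each $j\ge2$, which gives the stated $\pi_e$. For the symmetric algorithm,
substitute $x_i=\sigma_i\eta_iz_i$. The coordinates become
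$\pm\sqrt{C_e}(z_j-z_i)$, with fixed signs and
$C_e=\omega_e\eta_i^2\eta_j^2/\|\bn_e\|^2$. So $\pi_e$ is $C_e$ times the
effective resistance of $e$ in the network with conductances $C_e$. By
Kirchhoff's formula \cite[Chapter 4]{LP}, this product is the probability that
the weighted random spanning tree contains $e$. \qed

\subsubsection{Proof of Corollary \ref{co:sym}.}
Here $\bn_e=|\alpha|\bo$, $\chi_e=0$ and
$\bnu_e^\TR\bSig_e\bnu_e=1/(\kappa-1)$ in every scenario, which gives
$\varepsilon$. Identify vectors indexed by pairs with skew-symmetric matrices.
By (\ref{eq:wedge}), $\Kc$ lies in the closed cone $\Kc_2$ of those of rank at
most two. The non-zero singular values of a skew-symmetric matrix come in equal
pairs, and keeping the top block of its normal form gives a best approximation
of rank two. Hence
\[
\Eb\Big[\min_{\bk\in\Kc_2}\sum_e(Z_e-k_e)^2\Big]
=\Big(\binom d2-\ell_d\Big)\varepsilon ,
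\]
which proves (\ref{eq:8d}).

For an even density, $h(a,m)$ is odd in $m$. So $h(a,m)=m\bar h(a,m)$, where
$\bar h$ is analytic, $\bar h(1,0)=\delta$ and
$\partial_a\bar h(1,0)=\Eb[s_1g''(s_1)]\ne0$. Take $\bx,\bx'\in\Rb^d$ with all
$x_i\ne0$, and put $\bm=t\bx$. By the implicit function theorem, there are
$a_i\to1$ as $t\downarrow0$ such that $\bar h(a_i,m_i)=\delta+tx_i'/x_i$. Then
\[
\|\bn_e\|\Phi_e=\sigma t^3(\bx'\wedge\bx)_e .
\]
These products are dense in $\Kc_2$. Therefore $\Kc=\Kc_2$ in scenarios 7 and
8, and equality holds in (\ref{eq:8d}).

Finally, every skew-symmetric matrix of size $d\le3$ has rank at most two,
which gives $\ell_2$ and $\ell_3$. The matrix $\mathrm i\bOm$ is a Hermitian
Wigner matrix with Gaussian entries of variance one, so $\|\bOm\|/\sqrt d\to2$
almost surely \cite[Chapter 5]{BS}. By Gaussian concentration, $\|\bOm\|$ has
bounded variance. Hence $\ell_d\sim4d$. \qed

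\section{Conclusion}
We obtained two kinds of results. First, under (A1) and (A2), we bounded from
below the off-diagonal error of both FastICA algorithms over all consistent
preprocessing rules, and under (A3) we showed that a data-driven rule attains
the bound locally. Second, we evaluated the bound. Under these conditions and
for the standard nonlinearities, the sample mean can always be improved upon,
and with two sources optimal preprocessing makes FastICA efficient. For
identically distributed sources with $\eta\neq0$, centering removes the
fraction $2/d$ of the excess error and no more, whereas a better whitening can
reverse the ranking of the two algorithms.

\begin{thebibliography}{99}

\bibitem{Wei}
T.~Wei, ``An overview of the asymptotic performance of the family of the
FastICA algorithms,'' arXiv:1505.07008, 2015.

\bibitem{Hyv}
A.~Hyv\"arinen, ``Fast and robust fixed-point algorithms for independent
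component analysis,'' \emph{IEEE Trans. Neural Networks}, vol.~10,
pp.~626--634, 1999.

\bibitem{Wei2}
T.~Wei, ``A convergence and asymptotic analysis of the generalized symmetric
FastICA algorithm,'' \emph{IEEE Trans. Signal Processing}, vol.~63, 2015,
arXiv:1408.0145.

\bibitem{TKO}
P.~Tichavsk\'y, Z.~Koldovsk\'y, and E.~Oja, ``Performance analysis of the
FastICA algorithm and Cram\'er--Rao bounds for linear independent component
analysis,'' \emph{IEEE Trans. Signal Processing}, vol.~54, pp.~1189--1203,
2006.

\bibitem{Car}
J.-F.~Cardoso, ``On the performance of orthogonal source separation
algorithms,'' in \emph{Proc. EUSIPCO}, 1994.

\bibitem{EFICA}
Z.~Koldovsk\'y, P.~Tichavsk\'y, and E.~Oja, ``Efficient variant of algorithm
FastICA for independent component analysis attaining the Cram\'er--Rao lower
bound,'' \emph{IEEE Trans. Neural Networks}, vol.~17, 2006.

\bibitem{MNOT}
J.~Miettinen, K.~Nordhausen, H.~Oja, and S.~Taskinen, ``Deflation-based FastICA
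with adaptive choices of nonlinearities,'' \emph{IEEE Trans. Signal
Processing}, vol.~62, 2014.

\bibitem{WM}
D.~Watts and J.~H.~Manton, ``FastICA with learned scores from the empirical
characteristic function,'' arXiv:2604.22125, 2026.

\bibitem{Rel}
K.~Nordhausen, P.~Ilmonen, A.~Mandal, H.~Oja, and E.~Ollila, ``Deflation-based
FastICA reloaded,'' in \emph{Proc. EUSIPCO}, 2011.

\bibitem{Sq}
J.~Miettinen, K.~Nordhausen, H.~Oja, S.~Taskinen, and J.~Virta, ``The squared
symmetric FastICA estimator,'' \emph{Signal Processing}, vol.~131, 2017,
arXiv:1512.05534.

\bibitem{NT}
K.~Nordhausen and D.~E.~Tyler, ``A cautionary note on robust covariance plug-in
methods,'' \emph{Biometrika}, vol.~102, 2015, arXiv:1404.0860.

\bibitem{CB}
A.~Chen and P.~J.~Bickel, ``Efficient independent component analysis,''
\emph{Annals of Statistics}, vol.~34, 2006, arXiv:0705.4230.

\bibitem{PG}
D.~T.~Pham and P.~Garat, ``Blind separation of mixture of independent sources
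through a quasi-maximum likelihood approach,'' \emph{IEEE Trans. Signal
Processing}, vol.~45, 1997.

\bibitem{vdV}
A.~W.~van der Vaart, \emph{Asymptotic Statistics}. Cambridge University Press,
1998.

\bibitem{Loj}
S.~{\L}ojasiewicz, \emph{Ensembles semi-analytiques}. IHES lecture notes, 1965.

\bibitem{LP}
R.~Lyons and Y.~Peres, \emph{Probability on Trees and Networks}. Cambridge
University Press, 2016.

\bibitem{BS}
Z.~Bai and J.~W.~Silverstein, \emph{Spectral Analysis of Large Dimensional
Random Matrices}, 2nd ed. Springer, 2010.

\end{thebibliography}

\end{document}
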